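# A Short Proof of the HJB Characterization for Discounted Stochastic Control with Running Maximum Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected discounted maximum of a bounded Lipschitz function along a controlled diffusion is minimized over an infinite horizon. The coefficients are continuous and Lipschitz in the state, and the control set is compact. Kröner, Picarelli and Zidani showed that the value function, augmented by one variable, is the unique bounded continuous viscosity solution of a Hamilton-Jacobi-Bellman (HJB) equation with mixed boundary conditions. They also proved convergence of monotone, consistent projection schemes whose solutions are uniformly Lipschitz in the added variable. A simpler proof of both results is given under the same assumptions. Comparison follows from a quadratic penalty with two different weights, which replaces the Dupuis-Ishii test functions. One lemma yields both the viscosity property and the convergence of schemes, without dynamic programming in continuous time.

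## 1. Introduction

This paper is concerned with the value function

$$
\vartheta(x,y)=\inf_{u\in\mathcal U}\mathbb E\Big[\,y\vee\sup_{s\ge0}e^{-\lambda s}g(X^u_x(s))\Big],\qquad (x,y)\in\mathbb R^d\times\mathbb R. \tag{1.1}
$$

Here $\lambda>0$, the function $g$ is Lipschitz with $|g|\le M$, and $X^u_x$ is a possibly degenerate diffusion whose coefficients are continuous and Lipschitz in the state. The controls take values in a compact set. The variable $y$ stores the past maximum, and the choice $y=g(x)$ gives back the problem without this variable.

For deterministic dynamics, the Bellman equation of a maximum cost goes back to Barron and Ishii [5]. Diffusions on a finite horizon were treated by $L^p$ approximation in [2, 4], and directly by dynamic programming in [6]. Problem (1.1) was studied by Kröner, Picarelli and Zidani [12]. Their main result is that $\vartheta$ is the unique bounded continuous viscosity solution of an HJB equation in $\{g(x)<y<M\}$, with $-\partial_y\vartheta=0$ on the graph of $g$ and $\vartheta=M$ at $y=M$ [12, Theorems 4.1 and 4.4, Corollary 4.5]. They deduce the convergence of a class of schemes [12, Theorem 5.2].

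That proof depends on two substantial tools. The first is the dynamic programming principle (DPP) at stopping times, obtained along the lines of [7], from which the equation is derived in four separate cases. The second is the family of test functions built by Dupuis and Ishii [11] for oblique derivative problems in nonsmooth domains. Their theory is also the basis of uniqueness in the recent work [8], on a running maximum problem with an additional reflecting boundary.

We prove the results of [12] listed above, at full strength, with neither tool. There are two simplifications.

First, we double the variables with the penalty

$$
n^2|x-x'|^2+n|y-y'|^2 .
$$

As usual the penalty vanishes in the limit at the maximum points, so $n|g(x)-g(x')|\to0$ there. This is exactly what is needed to rule out the boundary condition. The unequal weights do no harm in the equation, because the dynamics of $x$ and $y$ are decoupled.

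Second, the argument that proves convergence of schemes also proves that $\vartheta$ solves the equation. Indeed, $\vartheta$ is a limit of value functions in discrete time, and these solve a monotone scheme. No stopping time is used. Apart from basic facts on stochastic differential equations, the only substantial result we quote is the Crandall-Ishii lemma for a quadratic form.

Several ingredients are borrowed. Approximation by step controls is Krylov's method [13]. Lemma 4.3 is the argument of Barles and Souganidis [3], with the projection step handled as in [6, 12]. That argument is applied to value functions of step controls in [9], for a different problem. The perturbation $\ell$ in the proof of Theorem 4.5 is the sum of two perturbations used in [12]. Separate penalty parameters for tangential and normal variables are known for Neumann problems in a half-space, see for instance [1]. The point here is that a suitable ratio between them absorbs a curved, nonsmooth boundary.

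Section 2 fixes the setting and Section 3 treats the problem in discrete time. The characterization is proved in Section 4 and the convergence of schemes in Section 5.

## 2. Formulation of the problem

Let $B$ be a $p$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$, which contains the null sets and may be larger than the one generated by $B$. Let $U\subset\mathbb R^m$ be nonempty and compact, and let $\mathcal U$ be the set of progressively measurable $U$-valued processes. The state solves

$$
\mathrm dX^u_x(s)=b(X^u_x(s),u(s))\,\mathrm ds+\sigma(X^u_x(s),u(s))\,\mathrm dB(s),\qquad X^u_x(0)=x. \tag{2.1}
$$

We write $X^a_x$ when the control is the constant $a\in U$. Matrices carry the Frobenius norm. The following assumptions, which are those of [12], are in force throughout.

**(H1)** The functions $b:\mathbb R^d\times U\to\mathbb R^d$ and $\sigma:\mathbb R^d\times U\to\mathbb R^{d\times p}$ are continuous, and Lipschitz in $x$ with a constant $C_0$ independent of the control.

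**(H2)** The function $g:\mathbb R^d\to\mathbb R$ is Lipschitz with constant $L_g$, and $|g|\le M$.

Since $U$ is compact, $f:=(b,\sigma)$ grows at most linearly in $x$, uniformly in the control. We use the following textbook facts [13, Chapter 2]. The two estimates come from the Burkholder-Davis-Gundy and Gronwall inequalities, and the last assertion is the Markov property of the uncontrolled pair $(X^a_x,a)$.

**Proposition 2.1.** *Under (H1), equation (2.1) has a unique strong solution. For each $T>0$ there is $C_T$ such that, for all initial points and controls, all $t\le T$ and all $h\le1$,*

$$
\mathbb E\sup_{s\le T}|X^u_x(s)-X^{u'}_{x'}(s)|^2\le C_T\Big(|x-x'|^2+\mathbb E\int_0^T|f(X^u_x,u)-f(X^u_x,u')|^2\,\mathrm ds\Big), \tag{2.2}
$$

$$
\mathbb E\sup_{t\le s\le t+h}|X^u_x(s)-X^u_x(t)|^4\le C_T(1+|x|^4)h^2. \tag{2.3}
$$

*If $u(s)=u(t)$ on $[t,t+h)$, then the conditional law of $X^u_x(t+h)$ given $\mathcal F_t$ is the law of $X^a_\xi(h)$, evaluated at $(\xi,a)=(X^u_x(t),u(t))$.*

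Denote the expectation in (1.1) by $J(x,y,u)$. The supremum inside it lies in $[0,M]$, since the discounted cost tends to zero. Hence

$$
y^+\le\vartheta(x,y)\le y\vee M. \tag{2.4}
$$

In particular $\vartheta(x,M)=M$.

## 3. Dynamic programming in discrete time

For $0<h\le1$, let $\mathcal U_h$ consist of the controls that are constant in time on each interval $[kh,(k+1)h)$, $k=0,1,\dots$ Set

$$
J_h(x,y,u):=\mathbb E\Big[\,y\vee\sup_{k\ge0}e^{-\lambda kh}g(X^u_x(kh))\Big],\qquad \vartheta_h(x,y):=\inf_{u\in\mathcal U_h}J_h(x,y,u).
$$

The function $\vartheta_h$ also satisfies (2.4). We fix a dense sequence $(a_i)$ in $U$. Every control constructed below picks the first $a_i$ that satisfies a given inequality, so its measurability is immediate.

**Proposition 3.1.** *Under (H1)-(H2), the functions $\vartheta$ and $\vartheta_h$ have a common modulus of continuity, and $\vartheta_h\to\vartheta$ locally uniformly as $h\to0$.*

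*Proof.* For every $T>0$,

$$
|J(x,y,u)-J(x',y',u')|\le|y-y'|+L_g\,\mathbb E\sup_{s\le T}|X^u_x(s)-X^{u'}_{x'}(s)|+2Me^{-\lambda T}, \tag{3.1}
$$

and the same holds for $J_h$. With $u=u'$, (2.2) gives the common modulus. It therefore suffices to prove convergence at a fixed point $(x,y)$.

Put $s_h:=h\lfloor s/h\rfloor$. Then

$$
|J(x,y,u)-J_h(x,y,u)|\le\lambda Mh+L_g\,\mathbb E\sup_{s\le T}|X^u_x(s)-X^u_x(s_h)|+2Me^{-\lambda T}.
$$

Summing (2.3) over at most $T/h+1$ intervals shows that the expectation is $O(h^{1/4})$, uniformly in $u$. Letting $h\to0$ and then $T\to\infty$, we get $\sup_u|J-J_h|\to0$.

It remains to find, for each $u\in\mathcal U$, controls $u_h\in\mathcal U_h$ with $J(x,y,u_h)\to J(x,y,u)$. Extend $u$ by a constant to negative times and let $\bar u_h(s)$ be its mean over $[s_h-h,s_h]$. Let $u_h(s)$ be the first $a_i$ with $|a_i-\bar u_h(s)|<\operatorname{dist}(\bar u_h(s),U)+h$. Then $u_h\in\mathcal U_h$, and Lebesgue's differentiation theorem gives

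$$
|u_h-u|\le2|\bar u_h-u|+h\to0\qquad \mathrm ds\otimes\mathrm d\mathbb P\text{-a.e.}
$$

Dominated convergence in (2.2), together with (3.1), completes the proof. $\square$

Define

$$
P^a_h\phi(x,y):=e^{-\lambda h}\,\mathbb E\,\phi\big(X^a_x(h),e^{\lambda h}y\big).
$$

**Proposition 3.2.** *Under (H1)-(H2), for all $(x,y)\in\mathbb R^{d+1}$,*

$$
\vartheta_h(x,y)=\min_{a\in U}\,(P^a_h\vartheta_h)(x,y\vee g(x)). \tag{3.2}
$$

*Proof.* The continuous functions $\phi$ with $\phi-y^+$ bounded form a complete metric space for the uniform distance. The operator $P^a_h$ fixes the function $y^+$, and by (2.2), $P^a_h\phi(x,y)$ is continuous in $(x,y,a)$ for each such $\phi$. Moreover $0\le(y\vee g(x))^+-y^+\le M$. So the right-hand side of (3.2) defines a contraction of this space, with ratio $e^{-\lambda h}$. We show that its fixed point $W$ equals $\vartheta_h$.

Given $(x,y)$ and $u\in\mathcal U_h$, put

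$$
X_k:=X^u_x(kh),\qquad Y_0:=y,\qquad Y_{k+1}:=e^{\lambda h}\big(Y_k\vee g(X_k)\big),\qquad Z_k:=e^{-\lambda kh}W(X_k,Y_k).
$$

The sequence $e^{-\lambda kh}Y_k=y\vee\max_{j<k}e^{-\lambda jh}g(X_j)$ is uniformly bounded and has a nonnegative limit. As $W-y^+$ is bounded, $\mathbb EZ_k\to J_h(x,y,u)$. Since $Y_{k+1}$ is $\mathcal F_{kh}$-measurable, the Markov property gives

$$
\mathbb E[Z_{k+1}\mid\mathcal F_{kh}]=e^{-\lambda kh}\big(P^{u(kh)}_hW\big)(X_k,Y_k\vee g(X_k))\ge Z_k .
$$

Hence $J_h(x,y,u)\ge Z_0=W(x,y)$.

Conversely, let $\varepsilon>0$ and choose $u(kh)$ recursively as the first $a_i$ with

$$
(P^{a_i}_hW)(X_k,Y_k\vee g(X_k))<W(X_k,Y_k)+\varepsilon .
$$

Then $\mathbb EZ_{k+1}\le\mathbb EZ_k+\varepsilon e^{-\lambda kh}$, so $J_h(x,y,u)\le W(x,y)+\varepsilon/(1-e^{-\lambda h})$. $\square$

## 4. The Hamilton-Jacobi-Bellman equation

Write $z=(x,y)$, and for $c\le\infty$ let

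$$
E_c:=\{(x,y):g(x)\le y<c\}.
$$

For $\zeta=(\zeta_x,\zeta_y)\in\mathbb R^d\times\mathbb R$ and a symmetric matrix $Q$ of order $d+1$, with upper left $d\times d$ block $Q_{xx}$, set

$$
H(z,\zeta,Q):=\max_{a\in U}\Big\{-b(x,a)\cdot\zeta_x-\tfrac12\operatorname{Tr}[\sigma\sigma^T(x,a)Q_{xx}]\Big\}-\lambda y\zeta_y .
$$

For smooth $\varphi$ we abbreviate

$$
\mathcal L^a\varphi:=b(x,a)\cdot D_x\varphi+\tfrac12\operatorname{Tr}[\sigma\sigma^T(x,a)D^2_x\varphi]+\lambda y\,\partial_y\varphi,
$$

$$
F[\varphi]:=\lambda\varphi+H(z,D\varphi,D^2\varphi)=\max_{a\in U}(\lambda\varphi-\mathcal L^a\varphi).
$$

**Theorem 4.1.** *Under (H1)-(H2), $\vartheta$ is a continuous viscosity solution on $E_\infty$ of*

$$
F[\vartheta]=0\quad\text{for }y>g(x),\qquad-\partial_y\vartheta=0\quad\text{for }y=g(x). \tag{4.1}
$$

The boundary condition has the usual relaxed meaning [10, Definition 7.4].

**Definition 4.2.** An upper semicontinuous (USC) function $w$ is a *sub-solution* of (4.1) on $E_c$ if, whenever $\varphi\in C^2(\mathbb R^{d+1})$ and $w-\varphi$ has a local maximum relative to $E_c$, equal to $0$, at $z\in E_c$,

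$$
F[\varphi](z)\le0\qquad\text{or}\qquad\big(y=g(x)\ \text{ and }-\partial_y\varphi(z)\le0\big).
$$

A lower semicontinuous (LSC) *super-solution* is defined with minima and with both inequalities reversed. A *solution* is both a sub- and a super-solution.

The next lemma is used for Theorem 4.1 and again in Section 5. Let $\mathcal C$ be the set of functions in $C^2(\mathbb R^{d+1})$ that are constant outside a compact set.

**Lemma 4.3.** *Assume (H1)-(H2) and let $c\in\mathbb R$. Let $G_n\subset\mathbb R^{d+1}$ be closed sets with $\operatorname{dist}(z,G_n)\to0$ whenever $y\le c$. Let $V_n\in C(G_n)$ satisfy $|V_n|\le R$, with $R$ independent of $n$. Suppose that:*

*(a) $V_n=V_n\circ\pi_n$, where $\pi_n:G_n\to G_n$ fixes the points with $y\ge g(x)$ and sends every other point $(x,y)$ to some $(x,y')$ with $g(x)\le y'\le g(x)+\varepsilon_n$, and $\varepsilon_n\to0$;*

*(b) $S_n(z,V_n(z),V_n)=0$ for $z\in G_n\cap E_c$, where $S_n(z,r,\phi)$ is nonincreasing in $\phi\in C_b(G_n)$;*

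*(c) for $\psi\in\mathcal C$ and $\bar z\in E_c$, one has $S_n(z,\psi(z)+\delta,\psi+\delta)\to F[\psi](\bar z)$ as $n\to\infty$, $\delta\to0$ and $G_n\cap E_c\ni z\to\bar z$.*

*Then the functions*

$$
\overline V(\bar z):=\limsup_{n\to\infty,\ G_n\ni z\to\bar z}V_n(z),\qquad\underline V(\bar z):=\liminf_{n\to\infty,\ G_n\ni z\to\bar z}V_n(z)
$$

*are respectively a sub-solution and a super-solution of (4.1) on $E_c$.*

*Proof.* By construction $\overline V$ is USC and $\underline V$ is LSC on $\{y\le c\}$. By (a),

$$
|\pi_nz-z|\le(g(x)-y)^++\varepsilon_n. \tag{4.2}
$$

Let $\overline V-\varphi$ have a local maximum, equal to $0$, at $\bar z\in E_c$. Adding $|z-\bar z|^4$ to $\varphi$ makes it strict. We must show that $F[\varphi](\bar z)\le0$ if $\bar y>g(\bar x)$ or $\partial_y\varphi(\bar z)<0$. Choose a closed ball $\mathcal B\subset\{y<c\}$ centered at $\bar z$, so small that $\bar z$ is the only maximum point on $\mathcal B\cap E_c$, and that either $y>g(x)$ throughout $\mathcal B$ or $\partial_y\varphi<0$ throughout $\mathcal B$.

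Pass to a subsequence along which $V_n(\tilde z_n)\to\overline V(\bar z)$ for some $G_n\ni\tilde z_n\to\bar z$. By (4.2) we may replace $\tilde z_n$ by $\pi_n\tilde z_n$, and so assume $\tilde z_n\in E_c$. Let $\delta_n$ be the maximum of $V_n-\varphi$ on the compact set $G_n\cap\mathcal B\cap E_c$, attained at $z_n$. Any cluster point $(z^*,\delta^*)$ of $(z_n,\delta_n)$ satisfies $0\le\delta^*\le(\overline V-\varphi)(z^*)$. Therefore $z_n\to\bar z$ and $\delta_n\to0$.

By (4.2) there is a smaller concentric ball $\mathcal B'$ with $\pi_n(G_n\cap\mathcal B')\subset\mathcal B$ for large $n$. Since $\pi_n$ moves only points below the graph of $g$, and moves them upwards,

$$
V_n(z)=V_n(\pi_nz)\le\varphi(\pi_nz)+\delta_n\le\varphi(z)+\delta_n\qquad\text{for }z\in G_n\cap\mathcal B'.
$$

Take a smooth function $0\le\chi\le1$, supported in $\mathcal B'$ and equal to $1$ near $\bar z$, and put $\psi:=\chi\varphi+(1-\chi)(R+1)\in\mathcal C$. For large $n$ we have $V_n\le\psi+\delta_n$ on all of $G_n$, with equality at $z_n$. By (b) and (c),

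$$
0=S_n(z_n,V_n(z_n),V_n)\ge S_n(z_n,\psi(z_n)+\delta_n,\psi+\delta_n)\longrightarrow F[\varphi](\bar z).
$$

For $\underline V$, use minima, reverse the inequalities (the boundary case is now $\partial_y\varphi(\bar z)>0$), and replace $R+1$ by $-R-1$. $\square$

*Proof of Theorem 4.1.* Fix a finite $c\ge M$. Let $h=1/n$, with $n$ so large that $e^{\lambda h}c\le c+1$. We apply Lemma 4.3 with

$$
G_n=\{y\le c+1\},\quad V_n=\vartheta_h,\quad\pi_n(x,y)=(x,y\vee g(x)),\quad S_n(z,r,\phi)=\frac1h\Big(r-\inf_{a\in U}P^a_h\phi(z)\Big).
$$

Here $0\le V_n\le c+1$, and (a) and (b) follow from (3.2). For $\psi\in\mathcal C$, Itô's formula gives

$$
S_n(z,\psi(z)+\delta,\psi+\delta)=\frac{1-e^{-\lambda h}}h\,\delta+\sup_{a\in U}\frac1h\,\mathbb E\int_0^he^{-\lambda s}(\lambda\psi-\mathcal L^a\psi)\big(X^a_x(s),e^{\lambda s}y\big)\,\mathrm ds .
$$

The function $\lambda\psi-\mathcal L^a\psi$ is bounded and uniformly continuous on $\mathbb R^{d+1}\times U$, so (2.3) yields (c). By Proposition 3.1, $\overline V=\underline V=\vartheta$. Thus $\vartheta$ is a solution on $E_c$ for every $c\ge M$. $\square$

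We turn to uniqueness. Let

$$
D:=\{g(x)<y<M\},\qquad\Gamma_1:=\overline D\cap\{y=M\},
$$

so that $\overline D=E_M\cup\Gamma_1$. The mixed problem of [12] consists of (4.1) on $E_M$ and the pointwise condition $\vartheta=M$ on $\Gamma_1$.

For a function $w$ on a set $E$, recall that $\overline J^{2,+}w(z)$ is the set of limits of $(D\varphi_k(z_k),D^2\varphi_k(z_k))$, where $\varphi_k\in C^2$, the function $w-\varphi_k$ has a local maximum relative to $E$ at $z_k$, and $(z_k,w(z_k))\to(z,w(z))$. The set $\overline J^{2,-}w(z)$ is defined with minima. We quote the following special case of [10, Theorem 3.2]. It involves no equation and no regularity of $\partial E$.

**Lemma 4.4 (Crandall-Ishii).** *Let $E\subset\mathbb R^{d+1}$ be locally compact, let $w_1$ be USC and $w_2$ LSC on $E$, and let $A$ be symmetric and positive definite. Suppose that*

$$
w_1(z)-w_2(z')-\tfrac12A(z-z')\cdot(z-z')
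$$

*attains its maximum over $E\times E$ at $(z_0,z_0')$, and put $\zeta=A(z_0-z_0')$. Then there are symmetric matrices $Q,Q'$ with $(\zeta,Q)\in\overline J^{2,+}w_1(z_0)$, $(\zeta,Q')\in\overline J^{2,-}w_2(z_0')$ and*

$$
Q\xi\cdot\xi-Q'\xi'\cdot\xi'\le2A(\xi-\xi')\cdot(\xi-\xi')\qquad\text{for all }\xi,\xi'\in\mathbb R^{d+1}. \tag{4.3}
$$

**Theorem 4.5.** *Assume (H1)-(H2). Let $\underline w\in USC(\overline D)$ and $\overline w\in LSC(\overline D)$ be bounded, and respectively a sub-solution and a super-solution of (4.1) on $E_M$. If $\underline w\le\overline w$ on $\Gamma_1$, then $\underline w\le\overline w$ on $\overline D$.*

*Proof.* **Step 1: perturbation.** On $\overline D$, the function

$$
\ell(x,y):=\log(1+|x|^2)+M-y
$$

is nonnegative and has compact sublevel sets, and $\partial_y\ell=-1$. By the linear growth of $b$ and $\sigma$, the constant $K:=\sup_{\overline D\times U}|\mathcal L^a\ell|$ is finite. Fix $\alpha>0$ and put $w_1:=\underline w-\alpha\ell$ and $w_2:=\overline w+\alpha\ell$.

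Let $z,z'\in E_M$, $(\zeta,Q)\in\overline J^{2,+}w_1(z)$ and $(\zeta,Q')\in\overline J^{2,-}w_2(z')$. Definition 4.2 and the continuity of $H$ and $g$ give

$$
\lambda w_1(z)+H(z,\zeta,Q)\le\alpha K\qquad\text{or}\qquad\big(y=g(x)\text{ and }\zeta_y\ge\alpha\big), \tag{4.4}
$$

$$
\lambda w_2(z')+H(z',\zeta,Q')\ge-\alpha K\qquad\text{or}\qquad\big(y'=g(x')\text{ and }\zeta_y\le-\alpha\big). \tag{4.5}
$$

We claim that $\mu:=\max_{\overline D}(w_1-w_2)\le2\alpha K/\lambda$. The theorem then follows by letting $\alpha\to0$ at each point of $\overline D$. To prove the claim we may assume $\mu>0$.

**Step 2: doubling of variables.** Let $(z_n,z_n')$ maximize

$$
w_1(z)-w_2(z')-\tfrac12\big(n^2|x-x'|^2+n|y-y'|^2\big)
$$

over $\overline D\times\overline D$, and set $e_n:=n^2|x_n-x_n'|^2+n|y_n-y_n'|^2$. Comparison with the diagonal gives

$$
\mu+\tfrac12e_n\le w_1(z_n)-w_2(z_n'). \tag{4.6}
$$

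Hence $e_n$, $\ell(z_n)$ and $\ell(z_n')$ are bounded. Along a subsequence, $z_n$ and $z_n'$ therefore have a common limit $\hat z\in\overline D$. By semicontinuity,

$$
\mu+\tfrac12\limsup_ne_n\le(w_1-w_2)(\hat z)\le\mu .
$$

Thus $e_n\to0$ and $(w_1-w_2)(\hat z)>0$. In particular $\hat z\notin\Gamma_1$, so $z_n,z_n'\in E_M$ for large $n$. Lemma 4.4, with $E=E_M$ and $A=\operatorname{diag}(n^2I_d,n)$, provides $Q,Q'$ such that (4.3)-(4.5) hold at $(z_n,z_n')$ with

$$
\zeta_x=n^2(x_n-x_n'),\qquad\zeta_y=n(y_n-y_n').
$$

**Step 3: the boundary alternatives do not occur.** We have

$$
n|g(x_n)-g(x_n')|\le L_g\sqrt{e_n}\to0. \tag{4.7}
$$

Let $n$ be large. If $y_n=g(x_n)$, then $y_n'\ge g(x_n')$ gives $\zeta_y\le n(g(x_n)-g(x_n'))<\alpha$. If $y_n'=g(x_n')$, then $y_n\ge g(x_n)$ gives $\zeta_y\ge n(g(x_n)-g(x_n'))>-\alpha$. So the first alternative holds in both (4.4) and (4.5).

**Step 4: conclusion.** Apply (4.3) to $\xi=(\sigma_k(x_n,a),0)$ and $\xi'=(\sigma_k(x_n',a),0)$, where $\sigma_k$ is the $k$-th column of $\sigma$, and sum over $k$. For every $a\in U$ this gives

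$$
\tfrac12\operatorname{Tr}[\sigma\sigma^T(x_n,a)Q_{xx}]-\tfrac12\operatorname{Tr}[\sigma\sigma^T(x_n',a)Q'_{xx}]\le n^2|\sigma(x_n,a)-\sigma(x_n',a)|^2\le C_0^2e_n .
$$

Also $(b(x_n,a)-b(x_n',a))\cdot\zeta_x\le C_0e_n$ and $\lambda(y_n-y_n')\zeta_y\le\lambda e_n$. Subtracting (4.5) from (4.4) and using (4.6), we obtain

$$
\lambda\mu\le2\alpha K+H(z_n',\zeta,Q')-H(z_n,\zeta,Q)\le2\alpha K+(C_0^2+C_0+\lambda)e_n .
$$

Letting $n\to\infty$ proves the claim. $\square$

Theorems 4.1 and 4.5, together with (2.4), give the characterization.

**Corollary 4.6.** *Under (H1)-(H2), $\vartheta$ is the only bounded continuous function on $\overline D$ that solves (4.1) on $E_M$ in the viscosity sense and equals $M$ on $\Gamma_1$.*

**Remark 4.7.** Theorem 4.5 remains true if $g$ is only continuous with $|g|\le M$, in which case the exterior cone condition used in [12] may fail. Indeed, the Lipschitz constant enters only in (4.7). By (4.6), the points $x_n,x_n'$ lie in a compact set that does not depend on the weights of the penalty. Let $\omega$ be the modulus of continuity of $g$ on this set, and replace the weight $n^2$ by some $k_n\ge n$ with $n\,\omega(k_n^{-1/2})\to0$. Then $|x_n-x_n'|\le k_n^{-1/2}$ for large $n$, so the left-hand side of (4.7) still tends to zero. The rest of the proof is unchanged.

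## 5. Numerical approximation

Let $\mathcal G^\rho$ be the Cartesian mesh with steps $\rho=(\Delta x,\Delta y)$ and nodes $(x_i,y_j)=(i\Delta x,j\Delta y)$, $(i,j)\in\mathbb Z^d\times\mathbb Z$. As in [12], the mesh is aligned so that $M\in\Delta y\,\mathbb Z$. With $j_i:=\min\{j:y_j\ge g(x_i)\}$, the scheme for a mesh function $V$ is

$$
\begin{cases}
V_{i,j}=y_j&\text{if }y_j\ge M,\\
S^\rho\big((x_i,y_j),V_{i,j},V\big)=0&\text{if }g(x_i)\le y_j<M,\\
V_{i,j}=V_{i,j_i}&\text{if }y_j<g(x_i).
\end{cases} \tag{5.1}
$$

In [12, (5.4)] the last argument of $S^\rho$ is a projection of $V$, which equals $V$ by the first and third lines. Let $V^\rho$ be the multilinear interpolant of $V$. We need the following parts of assumption (H3) of [12].

**(H3.a)** *Stability.* For every $\rho$, (5.1) has a solution such that $|V^\rho(x,y)-V^\rho(x,y')|\le L|y-y'|$ for $(x,y),(x,y')\in\overline D$, with $L$ independent of $\rho$.

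**(H3.b)** *Consistency.* For $\psi\in\mathcal C$ and $\bar z\in\overline D$, one has $S^\rho(z,\psi(z)+\delta,\psi+\delta)\to F[\psi](\bar z)$ as $\rho\to0$, $\delta\to0$ and $\mathcal G^\rho\cap\overline D\ni z\to\bar z$.

**(H3.c)** *Monotonicity.* $S^\rho(z,r,\phi)$ depends on $\phi$ only through its values at the nodes within distance $\eta(\rho)$ of $z$, where $\eta(\rho)\to0$ as $\rho\to0$, and it is nonincreasing in these values.

**Theorem 5.1.** *Under (H1)-(H3), the solutions $V^\rho$ of (H3.a) converge to $\vartheta$ locally uniformly on $\overline D$ as $\rho\to0$.*

*Proof.* Let $\rho_n\to0$. Take $c=M$ and $G_n=\mathcal G^{\rho_n}\cap\{y\le M+1\}$. Let $V_n$ be the restriction of $V^{\rho_n}$ to $G_n$, and let $\pi_n(x_i,y_j)=(x_i,y_{j\vee j_i})$. The third line of (5.1) is condition (a) of Lemma 4.3. The first line and (H3.a) give

$$
|V_n(x,y)-M|\le(L\vee1)\,|y-M|\qquad\text{on }G_n\cap E_\infty .
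$$

Since $V_n=V_n\circ\pi_n$, the functions $V_n$ are uniformly bounded, and (4.2) shows that $\overline V=\underline V=M$ on $\Gamma_1$.

Once $\eta(\rho_n)\le1$, conditions (b) and (c) hold for $S_n=S^{\rho_n}$, by (5.1), (H3.c) and (H3.b). Lemma 4.3 and Theorems 4.1 and 4.5 now give

$$
\overline V\le\vartheta\le\underline V\qquad\text{on }\overline D .
$$

If $\overline D\ni z_n\to z$, then $V^{\rho_n}(z_n)$ is a convex combination of the values of $V_n$ at the vertices of a cell containing $z_n$. Hence $V^{\rho_n}(z_n)\to\vartheta(z)$. As the sequences $\rho_n$ and $z_n$ are arbitrary, the convergence is locally uniform. $\square$

## 6. Conclusions

The characterization of the value function and the general convergence theorem of [12] have been obtained under their original assumptions. The ingredients are a Bellman equation in discrete time, one limit lemma, and a doubling of variables with a quadratic penalty. The comparison principle also extends to bounded continuous $g$. The continuous-time DPP is neither used nor reproved, and we have not revisited the verification of (H3) for the semi-Lagrangian scheme of [12].

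The two-weight penalty relies on the structure of the problem: the boundary derivative is taken in the $y$ direction, and the coefficients for $x$ and for $y$ each depend on their own variable only. It does not replace [11] for general oblique derivative problems.
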